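# When Can Least Squares Be Improved under Every I.I.D. Error Law? A Classification of the Linear Models with an Intercept and Many Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the estimation, under quadratic loss, of the mean θ in a linear model with an intercept, p parameters and n residual degrees of freedom. The errors are i.i.d., and their law is only known to have mean zero and finite positive variance. For all p above an absolute constant, we determine the designs in which a single estimator has a risk ratio to least squares strictly below 1 for every θ and every error law. Up to the order of the observations, there are exactly five exceptions for each p. They are the saturated model and the models that are saturated apart from one, two or three duplicated observations, or apart from one additive 2×2 table. In these five models, an estimator that is never worse than least squares equals it almost everywhere. No bound on the leverages and no relation between n and p is assumed. The absolute constant is not computed, and the gain, which depends on the design, may be small.

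**Keywords:** James-Stein estimator, least squares, risk ratio, unknown error distribution, admissibility

## 1. Introduction

Stein (1956) showed that the usual estimator of a normal mean is inadmissible in dimension $p\ge3$. When $X\sim N_p(\theta,\sigma^2I_p)$ and an independent $S^2\sim\sigma^2\chi^2_n$ is available, James and Stein (1961) gave the better estimator

$$\delta^{JS}=\Big(1-\frac{(p-2)S^2}{(n+2)\|X\|^2}\Big)X. \tag{1.1}$$

Casella and Hwang (1982), for known variance, and Li (1995), for the one-way layout, found the limit of its risk ratio to the usual estimator as the dimension grows. Hamdaoui and Mezouar (2017) obtained the limit $c/(1+c)$, where $c=\lim\|\theta\|^2/(p\sigma^2)$, for a class of shrinkage estimators and with no relation between $n$ and $p$. They close by asking about extensions beyond the normal model.

With normal or spherical errors, a rotation brings every linear model to canonical form, and the design matters only through $n$ and $p$. With independent non-normal errors this reduction fails. The first question is then whether the risk ratio can be kept below 1 at all.

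More precisely, we observe

$$y=\theta+\varepsilon\in\mathbb R^N,\qquad \theta\in L, \tag{1.2}$$

where $L$ is a subspace of dimension $p$ containing $\mathbf 1=(1,\dots,1)$, and $n=N-p$. The $\varepsilon_i$ are i.i.d. with an unknown law $F$ in the class $\mathcal F$ of all laws with mean zero and variance $\sigma^2\in(0,\infty)$. An estimator is a Borel function $\delta(y)$, and its risk is

$$R(\delta,\theta,F)=E\|\delta(y)-\theta\|^2 .$$

The least squares estimator is $Hy$, where $H$ is the orthogonal projection on $L$. Its risk is $p\sigma^2$. We call $L$ *improvable* if one estimator $\delta$ satisfies

$$\frac{R(\delta,\theta,F)}{R(Hy,\theta,F)}<1\qquad\text{for all }\theta\in L\text{ and all }F\in\mathcal F. \tag{1.3}$$

James and Stein (1961) and Shinozaki (1984) treated non-normal errors using information on fourth moments. Brown (1966) treated a known location family. Cellier, Fourdrinier and Robert (1989) found estimators that improve under all spherical laws at once; see also Brandwein and Strawderman (2012). However, the normal law is the only nondegenerate spherical law with independent coordinates.

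Ullah, Srivastava and Chandra (1983) gave small-error expansions in which skewness affects the risk of shrinkage in regression. Fathi, Goldstein, Reinert and Saumard (2022) proved the efficiency of shrinkage in high dimension under conditions on Stein kernels or zero-bias couplings. Ignatiadis, Saha, Sun and Muralidharan (2023) obtained regret bounds for replicated data with unknown noise. None of these results gives (1.3).

In this study we decide (1.3) for every model (1.2) with $p$ above an absolute constant. Call $L$ *exceptional* if, after renumbering the observations, it is defined by one of the following systems of equations:

- (E0) no equation;
- (E1) $\theta_1=\theta_2$;
- (E2) $\theta_1=\theta_2,\ \theta_3=\theta_4$;
- (E3) $\theta_1=\theta_2,\ \theta_3=\theta_4,\ \theta_5=\theta_6$;
- (E4) $\theta_1+\theta_2=\theta_3+\theta_4$.

We show that, for such $p$, a model is improvable if and only if it is not exceptional. Thus four residual degrees of freedom suffice in every design, whereas three do not. A single one suffices if no observation has leverage exactly one. The leverages may be as unequal, and as close to one, as we please.

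Section 2 gives three lemmas. Section 3 contains the classification, examples and proofs. Computing moments over rearrangements of the errors is classical (Pitman, 1938), and identity (3.8) is a two-point form of zero biasing (Goldstein and Reinert, 1997). The negative result combines the method of Blyth (1951), the link with recurrence found by Brown (1971), and an induction in the spirit of the stepwise Bayes method (Meeden, Ghosh and Vardeman, 1985).

## 2. Preliminaries

Let $u_1,\dots,u_N$ be the standard basis, $Q=I-H$ and $y^\circ=y-\bar y\mathbf 1$. Observation $i$ has leverage one exactly when $Qu_i=0$. A fraction with zero denominator is read as 0.

**Lemma 2.1.** *Let $\eta$ be a uniformly random rearrangement of a fixed zero-sum vector of $\mathbb R^\nu$, $\nu\ge4$. Put $s^2=\|\eta\|^2/(\nu-1)$ and $\mu=\nu^{-1}\sum\eta_i^4$. Let $v,v'$ be zero-sum vectors and $A$ a symmetric matrix with $A\mathbf 1=0$. Then, with an absolute constant $C$:*

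1. *$E\eta=0$ and $E\langle v,\eta\rangle\langle v',\eta\rangle=s^2\langle v,v'\rangle$.*
2. *If $\sum v_iA_{ii}=0$, then $E[\langle v,\eta\rangle\,\eta^TA\eta]=0$.*
3. *$E\langle v,\eta\rangle^4\le C\mu\|v\|^4$. If $A$ has constant diagonal, then $\operatorname{Var}(\eta^TA\eta)\le Cs^4\operatorname{tr}A^2$.*

**Proof.** Part 1 is standard. By symmetry,
$$E\eta_i\eta_j\eta_k=\alpha_0+\alpha_1(\delta_{ij}+\delta_{ik}+\delta_{jk})+\alpha_2\delta_{ij}\delta_{ik}$$
for some numbers $\alpha_0,\alpha_1,\alpha_2$. Summing against $v_iA_{jk}$ leaves $\alpha_2\sum v_iA_{ii}$, which gives part 2.

For part 3 put $U=\|\eta\|^2$, so that $\nu\mu\le U^2$. Since $\sum\eta_i=0$,
$$m_2=E\eta_1^2\eta_2^2=\frac{U^2-\nu\mu}{\nu(\nu-1)},\quad m_1=E\eta_1^2\eta_2\eta_3=\frac{2\nu\mu-U^2}{\nu(\nu-1)(\nu-2)},\quad m_0=E\eta_1\eta_2\eta_3\eta_4=\frac{-3m_1}{\nu-3}.$$
Hence
$$E\Big(\sum_{i\ne j}A_{ij}\eta_i\eta_j\Big)^2=m_0(\operatorname{tr}A)^2+4(m_1-m_0)\sum_iA_{ii}^2+2(m_2-2m_1+m_0)\sum_{i\ne j}A_{ij}^2\le Cs^4\operatorname{tr}A^2 .$$
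The diagonal part $\sum A_{ii}\eta_i^2$ is not random if the diagonal is constant. For $A=vv^T$ its second moment is at most $\mu\|v\|^4$, by Schwarz's inequality. Finally $s^4\le2\mu$. ∎

**Lemma 2.2.** *Let $W$ be a set of indices, and let $P$ be the orthogonal projection on a space of dimension at least 3 of zero-sum vectors supported on $W$. Let $\eta$ be a uniformly random rearrangement within $W$ of a zero-sum vector supported on $W$. Fix $y_0\in\mathbb R^N$ and $w\ge0$, and put*
$$y=y_0+\eta,\qquad U=\|\eta\|^2,\qquad s^2=\frac U{|W|-1},\qquad m=w+E\|y^\circ\|^2.$$
*Then*
$$E\,\frac{w\langle\eta,Py\rangle}{w+\|y^\circ\|^2}\ \ge\ \frac{ws^2}{2m}-\sqrt{wU}\;1_{\{m<400U\}}. \tag{2.1}$$

**Proof.** We may assume $w,U>0$. Note that $m=w+\|y_0^\circ\|^2+U$. The left side of (2.1) is at least $-\sqrt{wU}/2$, and $ws^2/(2m)\le\sqrt{wU}/4$. This settles the case $m<400U$.

Otherwise put $u=\langle y_0^\circ,\eta\rangle$, $u'=\langle Py_0,\eta\rangle$ and $q=\|P\eta\|^2$. The denominator is $m+2u$, and $|u|\le m/20$. By Lemma 2.1, $Eu'=0$, $Eq\ge3s^2$ and $E|uu'|\le ms^2$. So the left side equals
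$$w\,E\,\frac{q-2uu'/m}{m+2u}\ \ge\ \frac{ws^2}{m}\Big(\frac3{1.1}-\frac2{0.9}\Big)\ \ge\ \frac{ws^2}{2m}.\qquad∎$$

For a zero-sum vector $e\in\mathbb R^N$, let $\tilde e$ be a uniformly random rearrangement of $e$. For a Borel map $g:\mathbb R^N\to L\cap\mathbf 1^\perp$ define the *gain*
$$G_g(\theta,e)=-E\langle\tilde e,\,g(\theta+\tilde e)\rangle .$$
We call $g$ a *corrector* for $L$ if there are a linear map $x$ on $\mathbb R^N$ and constants $c,C>0$ such that, for all $y$, all $\theta\in L$ and all zero-sum $e$,
$$\|g(y)\|\le\frac{C\|Qy\|^2}{\|Qy\|+\|x(y)\|}, \tag{2.2}$$
$$G_g(\theta,e)\ge\frac{c\|e\|^4}{\|e\|^2+\|x(\theta)\|^2}. \tag{2.3}$$
For a set $T$ of observations, $L_T\subset\mathbb R^T$ denotes the restriction of $L$ to $T$. It again contains the constant vectors.

**Lemma 2.3.** *If $L_T$ has a corrector for some $T$ with $|T|\ge2$, then $L$ is improvable.*

**Proof.** Let $g$ be the corrector and $\Lambda:L_T\to L$ a linear right inverse of the restriction map. Take
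$$\delta(y)=Hy+\alpha\Lambda g(y_T),\qquad\alpha>0. \tag{2.4}$$
By (2.2), $g(y_T)$ is square integrable. The errors outside $T$ have mean zero and are independent of $y_T$. Therefore
$$R(\delta,\theta,F)-p\sigma^2=2\alpha E\langle\varepsilon_T,g(y_T)\rangle+\alpha^2E\|\Lambda g(y_T)\|^2 .$$

Condition on the unordered values of $\varepsilon_T$. Then $y_T=\theta'+\tilde e$, where $\theta'=\theta_T+\bar\varepsilon_T\mathbf 1\in L_T$ is fixed and $e$ lists the centred values. Since $g\perp\mathbf 1$, we have $\langle\varepsilon_T,g\rangle=\langle\tilde e,g\rangle$.

Put $D=\|e\|^4/(\|e\|^2+\|x(\theta')\|^2)$. By (2.2), $\|g(y_T)\|\le C\|e\|$. If $\|x(\theta')\|>2\|x\|\,\|e\|$, we also have $\|g(y_T)\|\le2C\|e\|^2/\|x(\theta')\|$. Hence $\|\Lambda g(y_T)\|^2\le C'D$, and (2.3) gives
$$R(\delta,\theta,F)-p\sigma^2\le(-2c\alpha+C'\alpha^2)\,ED .$$
Since $F$ is not degenerate, $ED>0$. The choice $\alpha=c/C'$ does not depend on $\theta$ or $F$. ∎

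## 3. Main Results

### Classification of the Models

**Theorem 3.1.** *There is an absolute constant $p_0$ such that a model (1.2) with $p\ge p_0$ is improvable if and only if it is not exceptional.*

The theorem follows from three propositions, which are proved in the next subsections.

**Proposition 3.2.** *If $L$ is not exceptional and four of the vectors $Qu_i$ coincide, then $L$ has a corrector.*

**Proposition 3.3.** *There is an absolute constant $k_0$ with the following property. If $L=a^\perp$, where $a$ is a zero-sum vector whose coordinates take at least $k_0$ distinct values, then $L$ has a corrector.*

**Proposition 3.4.** *If $L$ is exceptional and $R(\delta,\theta,F)\le p\sigma^2$ for all $\theta\in L$ and $F\in\mathcal F$, then $\delta(y)=Hy$ for Lebesgue almost every $y$.*

**Proof of Theorem 3.1.** Proposition 3.4 shows that (1.3) fails in an exceptional model, since it would give equal risks under normal errors.

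Let $L$ be non-exceptional, with $p\ge p_0=\max(3k_0,16)$. Choose a set $I$ of $p$ observations such that the restriction $L\to\mathbb R^I$ is bijective. Choose a set $J$ of $\min(n,4)$ further observations. For $j\in J$, the model $L_{I\cup\{j\}}$ is defined by one equation $\theta_j=\sum_{i\in I}c_{ji}\theta_i$.

Suppose that one of these models is not exceptional. Its normal vector has $p+1$ coordinates. Either four of them coincide or they take at least $k_0$ distinct values. So Proposition 3.2 or 3.3 provides a corrector.

Otherwise each of the equations involves at most three indices of $I$. At least $p-12\ge4$ observations then have leverage one in $L_{I\cup J}$. This model is not exceptional, because it either equals $L$ or has four residual degrees of freedom. Proposition 3.2 provides a corrector.

In both cases Lemma 2.3 completes the proof. ∎

**Example 3.5.** Take the one-way layout of Li (1995), but allow unequal group sizes. Each equation in the preceding proof involves a single index of $I$, so the last argument applies as soon as $p\ge8$. Hence, with at least eight groups, the group means can be improved under all laws of $\mathcal F$ if and only if some group has at least three observations or at least four groups have two.

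**Remark 3.6.**

- The positive result holds for any loss $\langle\delta-\theta,A(\delta-\theta)\rangle$ with $A$ positive definite on $L$, such as squared error in the regression coefficients. It suffices to replace $\Lambda$ by $A^{-1}\Lambda$ in (2.4).
- The intercept cannot simply be dropped. For $L=\mathbb R^p\times\{0\}^n$, least squares is admissible over $\mathcal F$ for all $n$ and $p$. Indeed, suppose $g=\delta-Hy$ is not identically zero. Choose a point $(\theta,z)$ with $g(\theta,z)\ne0$ at which $z$ has the smallest number $j$ of nonzero entries. Let $F$ put mass $1-\alpha$ at 0 and spread mass $\alpha$ evenly over $\pm1$ and the nonzero numbers $\pm z_i$. At the mean $(\theta,0)$, the excess risk is $c\alpha^j+O(\alpha^{j+1})$ with $c>0$.

### Models with Four Interchangeable Observations

In this subsection, constants may depend on $L$. Every map $g$ is continuous, depends only on $y^\circ$, and satisfies $g(\lambda y)=\lambda g(y)$ for all real $\lambda$. We take $x(y)=y^\circ$, so that (2.2) reads
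$$\|g(y)\|\le C\|Qy\|^2/\|y^\circ\|. \tag{3.1}$$
By homogeneity, it suffices to check (2.3) for $e$ in the unit sphere $\Sigma$ of $\mathbf 1^\perp$. We write $t=\|\theta^\circ\|^2$.

A *spike* is a vector $e\in\Sigma$ with all entries but one equal. Shrinking observations of leverage one gains nothing against a spike, and the next lemma supplies the missing gain.

**Lemma 3.7.** *Suppose that $L$ is not exceptional, $N\ge5$, and $Qu_o=0$ for some index $o$. Then there is a map $h:\mathbb R^N\to L\cap\mathbf 1^\perp$ satisfying (3.1) with the following properties. The function $(1+t)G_h(\theta,e)$ is bounded on $L\times\Sigma$. It is bounded below by a positive constant on $L\times\mathcal N$, for some open neighbourhood $\mathcal N$ of the spikes in $\Sigma$.*

**Proof.** Put $\gamma(\theta)=-\sum_ih_i(\theta+u_i)$. For a spike $e=Mu_1^\circ$ we have $G_h(\theta,e)=M^2\gamma(\theta/M)/N$. We first construct $h$ such that
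$$\gamma(\theta)\ge c/(1+t)\qquad(\theta\in L). \tag{3.2}$$
Let $K=\{i:Qu_i\ne0\}$. Divide $K$ into classes, putting two indices in the same class when their vectors $Qu_i$ are proportional.

*Case (a): $Qu_j=\lambda Qu_i$ for some $i,j\in K$, with $0<|\lambda|<1$.*

Put $\rho(y)=\langle Qu_i,y\rangle/Q_{ii}$, so that $\rho(u_i)=1$ and $\rho(u_j)=\lambda$. Let $x'$ be the orthogonal projection on $\{\mathbf 1,u_i-u_j\}^\perp$. Since $\rho(u_i-u_j)\ne0$, the form $\rho(y)^2+\|x'y\|^2$ is comparable with $\|y^\circ\|^2$. The vector $v=\lambda u_i-u_j+(1-\lambda)u_o$ lies in $L\cap\mathbf 1^\perp$. Set
$$h^{(1)}(y)=-\frac{\rho(y)^3}{\rho(y)^2+\|x'y\|^2}\,\frac v\lambda .$$
With $X=\|x'(\theta+u_i)\|^2=\|x'(\theta+u_j)\|^2$, the corresponding function $\gamma$ is
$$\gamma_1(\theta)=\frac1{1+X}-\frac{\lambda^2}{\lambda^2+X}=\frac{(1-\lambda^2)X}{(1+X)(\lambda^2+X)} .$$
Modulo $\mathbf 1$, it vanishes only at $\theta^*=(\lambda u_i-u_j)/(1-\lambda)$. It satisfies (3.2) outside any neighbourhood of that point.

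Since $\sum_lQu_l=0$ and $1+\lambda\ne0$, there is a third index $k\in K$. For $l\ne k$, the vector $\theta^*+u_l$ is not a multiple of $\theta^*+u_k$ modulo $\mathbf 1$. To see this, compare a coordinate outside $\{i,j,k,l\}$ and then coordinate $k$.

So there is a continuous odd function $\varphi$ of $y^\circ$, homogeneous of degree one, that equals 1 at $\theta^*+u_k$ and 0 at the other points $\theta^*+u_l$. We can also require it to vanish whenever $\|Qy\|/\|y^\circ\|$ is small. Set $h^{(2)}(y)=-\varphi(y)(Hu_k-u_o)$. Its function $\gamma_2$ is continuous, vanishes for large $t$, and satisfies $\gamma_2(\theta^*)=H_{kk}\ge1/N$. Thus $h=h^{(1)}+\kappa h^{(2)}$ satisfies (3.2) for small $\kappa>0$.

In the remaining cases, each class has a sign vector $\tau$. It is supported on the class, has entries $\pm1$ there, and satisfies $Qu_j=\tau_jQu_i$ for a fixed member $i$ and every member $j$.

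*Case (b): $H\tau\ne0$ for some class.*

If the class has $d$ members, then $Q\tau=d\,Qu_i$. For each member $j$ it follows that $(H\tau)_j=\beta\tau_j$, where $\beta=1-dQ_{ii}=\|H\tau\|^2/d>0$.

Choose a continuous odd function $\varphi$ on $L^\perp$, homogeneous of degree three, with $\varphi(Qu_i)=1$ and $\varphi(Qu_l)=0$ for $l$ outside the class. Set
$$h(y)=-\frac{\varphi(Qy)}{\|y^\circ\|^2}\,v,\qquad v=H\tau-\langle H\tau,\mathbf 1\rangle u_o .$$
Then $\gamma(\theta)=\sum_j\beta/\|(\theta+u_j)^\circ\|^2$, the sum being over the class. This gives (3.2).

*Case (c): all the sign vectors lie in $L^\perp$.*

They then form a basis $\tau^1,\dots,\tau^n$ of $L^\perp$. Each has zero sum, so every class has even size. The condition $|K|-n\le3$ describes exactly (E0)–(E4), so here $|K|-n\ge4$. The space
$$L_0=\{v\in L\cap\mathbf 1^\perp:\ v\text{ is supported on }K\} \tag{3.3}$$
has dimension $|K|-n-1\ge3$. Let $P$ be the orthogonal projection on it, and set
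$$h(y)=-\frac{w(y)\,Py}{400\,w(y)+\|y^\circ\|^2},\qquad w(y)=\sum_{l=1}^n\langle\tau^l,y\rangle^2 .$$
We have $w(\theta+u_i)=1$ for $i\in K$ and $w(\theta+u_i)=0$ otherwise. Apply Lemma 2.2 with $W=K$, $w=400$, $\eta=u_i-\mathbf 1_K/|K|$ for a uniform $i\in K$, and $y_0=\theta+\mathbf 1_K/|K|$. This gives (3.2).

*Extension to a neighbourhood.*

In each case $h$ satisfies (3.1). As $t\to\infty$, uniformly in $e\in\Sigma$ and up to $O(t^{-1/2})$, the quantity $(1+t)G_h(\theta,e)$ equals:

- in case (a), $\ t\,\|x'\theta\|^{-2}\,E[\langle\tilde e,v\rangle\rho(\tilde e)^3]/\lambda$, where $t\,\|x'\theta\|^{-2}$ is bounded on $L$;
- in case (b), $\ E[\langle\tilde e,v\rangle\varphi(Q\tilde e)]$;
- in case (c), $\ E\big[w(\tilde e)\big(\|P\tilde e\|^2-2\langle\tilde e,\omega\rangle\langle\tilde e,P\omega\rangle\big)\big]$, where $\omega=\theta^\circ/\sqrt t$.

In case (c) we used $E[w(\tilde e)\langle\tilde e,P\theta\rangle]=0$. This holds by Lemma 2.1(2), because the quadratic form $w$ has diagonal entries 1 on $K$.

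These expressions are uniformly bounded and equicontinuous in $e$. For bounded $t$, the same is true of $(1+t)G_h$, because $h$ is uniformly continuous on compact sets. So the whole family $e\mapsto(1+t)G_h(\theta,e)$, $\theta\in L$, is uniformly bounded and equicontinuous. Together with (3.2), this proves the lemma. ∎

**Proof of Proposition 3.2.** Let $W$ be the set of the four indices, and let $P$ project on the zero-sum vectors supported on $W$. These vectors lie in $L$. Put $S=\|Qy\|^2$ and average a shrinkage term over $\ell$ scales:
$$g_\ell(y)=-\frac1\ell\sum_{l=1}^{\ell}\frac{4^lS}{4^lS+\|y^\circ\|^2}\,Py .$$
This map satisfies (3.1).

Let $e\in\Sigma$ and $y=\theta+\tilde e$, and condition on the entries of $\tilde e$ outside $W$. Then $S\le1$ is fixed, and so is the centred sum of squares $U\le1$ of the entries in $W$. The conditional mean of $\|y^\circ\|^2$ lies between $(\sqrt t-1)^2$ and $2(1+t)$.

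Apply Lemma 2.2 with $w=4^lS$. For each $l$, the positive term of (2.1) is at least $SU/(18(1+t))$. The negative terms occur only if $t<441$ and $4^lS<400U$. They form a geometric progression, with sum at most 40. Therefore
$$(1+t)\,G_{g_\ell}(\theta,e)\ \ge\ \beta(e)-\frac{40\cdot442}{\ell},\qquad\beta(e)=\frac{E[SU]}{18}. \tag{3.4}$$

The function $\beta$ is continuous and nonnegative. We claim that $\beta(e)>0$ if $e$ is not a spike. Since $n\ge1$ and $\sum Qu_l=0$, there is $j\notin W$ with $Qu_j\ne Qu_i$ for $i\in W$. In particular $N\ge5$. The ordered entries of $e$ satisfy $e_{(1)}<e_{(N-1)}$ and $e_{(2)}<e_{(N)}$. Put the first pair at two positions of $W$. Put the second pair at $j$ and at a third position of $W$. Exchanging the second pair changes $Q\tilde e$ and keeps $U>0$. So one of the two arrangements has $SU>0$, which proves the claim.

If the common vector $Qu_i$, $i\in W$, is not zero, then $\beta>0$ at spikes too, as we see by placing the odd entry in $W$. By compactness and (3.4), $g_\ell$ is a corrector for large $\ell$.

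If the common vector is zero, take $h$ and $\mathcal N$ from Lemma 3.7. Choose positive constants such that $|(1+t)G_h|\le C_0$ everywhere, $(1+t)G_h\ge c_0$ on $\mathcal N$, and $\beta\ge\beta_0$ outside $\mathcal N$. Put $\kappa=\beta_0/(2C_0)$ and $g=g_\ell+\kappa h$. Then
$$(1+t)G_g\ \ge\ \min(\kappa c_0,\beta_0/2)-40\cdot442/\ell,$$
which is a positive constant for large $\ell$. ∎

### Models with One Residual Degree of Freedom

In the next proof, $c$ and $C$, with or without indices, denote positive *absolute* constants. This uniformity is what makes $p_0$ independent of the design.

**Proof of Proposition 3.3.** Let $k$ be a large integer, fixed in Step 5, and put $k_0=4k^2$.

*Step 1: the construction.* Cut the range of the coordinates of $a$ into $2k$ equal intervals. One of them contains at least $2k-1$ distinct values. Label indices carrying these values $1',2,2',\dots,k,k'$. Let 1 denote an index that maximizes $|a_i-a_{1'}|$, and rescale $a$ so that $a_1-a_{1'}=1$.

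On the set $\Omega$ of these $2k$ indices put $b_i=a_i-a_{1'}$. The $b_i$ are distinct, $b_1=1$, $b_{1'}=0$, and $|b_i|\le1/k$ for $i\ne1$. In particular, the centred version of $b$ has squared norm between $1/2$ and 2.

Let $\Pi$ project on the zero-sum vectors that are supported on $\Omega$ and constant on each pair $\{j,j'\}$. Let $P$ project on those that are also orthogonal to $(b_i)$ and $(b_i^2)$. The ranks are $k-1$ and at least $k-3$. Put
$$r=\langle a,y\rangle,\qquad x=\Pi y,\qquad\psi=\frac{r^2}{r^2+\|x\|^2},\qquad v_j=\frac{u_j-u_{j'}}{b_j-b_{j'}},$$
$$g_1(y)=-\psi\,Py,\qquad g_2(y)=-r\psi\Big(v_1-\frac1{k-1}\sum_{j=2}^kv_j\Big).$$
Both maps take values in $L\cap\mathbf 1^\perp$ and satisfy (2.2), with a constant depending on $a$.

*Step 2: conditional moments.* Let $y=\theta+\tilde e$, and condition on the entries of $\tilde e$ outside $\Omega$. Expectations and gains are conditional until Step 5. Let $\eta$ be the centred vector of the entries in $\Omega$, with $s$ and $\mu$ as in Lemma 2.1. If $s=0$, both gains vanish, so assume $s>0$.

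We have $x=\Pi\theta+\Pi\eta$ and $r=r_0+\xi$, where $r_0$ is fixed and $\xi=\langle b,\eta\rangle$. Put
$$t=\|\Pi\theta\|^2,\qquad m_0=E\|x\|^2=t+(k-1)s^2,\qquad m=m_0+r_0^2,\qquad B=s^2(r_0^2+s^2).$$

The projection $\Pi$ has constant diagonal on $\Omega$, so Lemma 2.1 gives $\operatorname{Var}\|x\|^2\le Cs^2m_0$. Hence $Y=\big|\|x\|-\sqrt{m_0}\big|$ satisfies $EY^2\le Cs^2$. Also $Y\le2\|\eta\|$, so $EY^4\le Cks^4$. For $Z=|\xi|+Y$ we obtain
$$EZ^2\le Cs^2,\qquad EZ^4\le C(\mu+kB). \tag{3.5}$$

Write $D=r^2+\|x\|^2$. Then $D\le Cm$, and the triangle inequality in the plane gives $|\sqrt D-\sqrt m|\le Z$. It follows that
$$\psi\le\frac{2(r^2+Z^2)}m,\qquad\Big|\psi-\frac{r^2}m\Big|\le\frac{\psi Z(\sqrt m+\sqrt D)}m\le\frac{4Z(r^2+Z^2)}{m^{3/2}}. \tag{3.6}$$
The first inequality uses $m\le2D+2Z^2$ and $\psi\le1$. The last uses the first and $\psi\sqrt D=|r|\sqrt\psi$.

*Step 3: the gain of $g_1$.* This gain is $E[\psi q]+E[\psi u]$, where $q=\|P\eta\|^2$ and $u=\langle P\theta,\eta\rangle$.

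We have $Eq\ge(k-3)s^2$ and $Er^2\ge r_0^2+s^2/2$. The difference $\|\Pi\eta\|^2-q$ is a sum of at most two squares of unit linear forms. So Lemma 2.1 gives $\operatorname{Var}q\le C(kB+\mu)$ and $\operatorname{Var}r^2\le C(B+\mu)$. For large $k$,
$$E[qr^2]\ \ge\ \frac{(k-3)B}2-C\sqrt{(kB+\mu)(B+\mu)}\ \ge\ \frac{kB}4-C\mu .$$
Since $\psi\ge r^2/(Cm)$, we get $E[\psi q]\ge(ckB-C\mu)/m$.

Next, $P\theta$ is orthogonal to $\mathbf 1$, $(b_i)$ and $(b_i^2)$. Parts 1 and 2 of Lemma 2.1 therefore give $E[r^2u]=0$. Moreover $Eu^2\le ms^2$ and $Eu^4\le Cm^2\mu$. By (3.6), (3.5) and Hölder's inequality,
$$|E[\psi u]|\le\frac C{m^{3/2}}\,E\big[|u|(r_0^2Z+Z^3)\big]\le\frac Cm\Big(B+\mu^{1/4}(\mu+kB)^{3/4}\Big).$$
Young's inequality now shows that, for large $k$,
$$\text{the gain of }g_1\text{ is at least }(c_1kB-C_1\mu)/m. \tag{3.7}$$

*Step 4: the gain of $g_2$.* Put $f(\rho)=\rho^3/(\rho^2+\|x\|^2)$, so that $r\psi=f(r)$. For $\rho\ne0$,
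$$\frac{\rho^2}{\rho^2+\|x\|^2}\le f'(\rho)\le\frac{3\rho^2}{\rho^2+\|x\|^2}.$$
Let $\Delta_j=\eta_j-\eta_{j'}$. Exchanging $\eta_j$ and $\eta_{j'}$ preserves the law of $\eta$ and leaves $x$ unchanged. It replaces $r$ by $r-(b_j-b_{j'})\Delta_j$. Hence
$$E[\langle v_j,\eta\rangle f(r)]=\frac12E\Big[\Delta_j^2\int_0^1f'\big(r-\lambda(b_j-b_{j'})\Delta_j\big)\,d\lambda\Big]. \tag{3.8}$$
The factor $1/(b_j-b_{j'})$, which may be arbitrarily large, has cancelled.

For $j=1$, the argument of $f'$ has modulus at least $|\Delta_1|/4$ on at least half of the interval of integration. Also $\Delta_1^2+\|x\|^2\le Cm$. So (3.8) is at least $cE\Delta_1^4/m\ge c\mu/m$. The last step is Jensen's inequality, since $E[\Delta_1\mid\eta_1]=2k\eta_1/(2k-1)$.

For $j\ge2$, the argument $\rho$ satisfies $|\rho-r_0|\le|\xi|+2|\Delta_j|/k\le|\xi|+Cs$. The first inequality of (3.6) holds with $\rho$ in place of $r$ and $|\rho-r_0|+Y$ in place of $Z$. It gives
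$$f'(\rho)\le C(r_0^2+s^2+Z^2)/m,$$
uniformly in $j$. Since $\sum_j\Delta_j^2\le4ks^2$, the average of (3.8) over $j\ge2$ is at most $CB/m$, by (3.5). Therefore
$$\text{the gain of }g_2\text{ is at least }(c_2\mu-C_2B)/m. \tag{3.9}$$

*Step 5: conclusion.* Put $g=g_1+(C_1/c_2)g_2$. Fix $k$ so large that (3.7) holds and $c_1k-C_1C_2/c_2\ge1$. By (3.7) and (3.9), the conditional gain of $g$ is at least
$$\frac Bm\ \ge\ \frac{s^4}{t+ks^2}.$$
With probability at least $N^{-2}$, a largest and a smallest entry of $e$ both fall in $\Omega$. On that event $s^2\ge\|e\|^2/(4kN)$. Taking expectations gives (2.3), with a constant depending on $N$. ∎

### The Exceptional Models

**Proof of Proposition 3.4.** Let $\tau^1,\dots,\tau^n$ be the sign vectors of the defining equations, and let $K$ be the union of their disjoint supports. In each of the five models, $n\le3$ and the space $L_0$ of (3.3) has dimension at most 2. Put $g(y)=\delta(y)-Hy$.

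Let $M$ be a multiset of $j\le n$ nonzero real numbers. Let $\mathcal E(M)$ be the finite set of vectors obtained by placing the elements of $M$ at coordinates lying in $j$ different supports, with zeros elsewhere. We show that
$$g(\theta+z)=0\quad\text{for almost every }\theta\in L,\text{ for each }z\in\mathcal E(M). \tag{3.10}$$
Every coset of $L$ contains such a vector $z$, so the proposition then follows from Fubini's theorem. We use induction on $j$ and, for fixed $j$, on the number $d$ of distinct values $M_1,\dots,M_d$ in $M$.

*Step 1: rare errors.* Let $\zeta_1,\dots,\zeta_N$ be i.i.d., equal to $M_l$ with probability $\alpha\pi_l>0$ and to 0 otherwise. When $j=0$, use the single nonzero value 1. Take the errors $\zeta_i-E\zeta_1$ and the mean $\theta+(E\zeta_1)\mathbf 1$. The hypothesis says that
$$E\Big[2\big\langle H\zeta-(E\zeta_1)\mathbf 1,\ g(\theta+\zeta)\big\rangle+\|g(\theta+\zeta)\|^2\Big]\le0 .$$
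For $j=0$, letting $\alpha\to0$ gives $g(\theta)=0$.

Let $j\ge1$. By induction, for almost every $\theta$, the outcomes with fewer than $j$ nonzero values $\langle\tau^l,\zeta\rangle$ contribute nothing. Divide by $\alpha^j$ and let $\alpha\to0$. We obtain
$$\sum_{M'}\pi^{M'}\Phi_{M'}(\theta)\le0,\qquad\Phi_{M'}(\theta)=\sum_{z\in\mathcal E(M')}\Big(2\langle Hz,g(\theta+z)\rangle+\|g(\theta+z)\|^2\Big).$$
Here $M'$ runs over the multisets of size $j$ drawn from $M_1,\dots,M_d$, and $\pi^{M'}$ is the corresponding monomial.

The terms with fewer than $d$ distinct values vanish by induction. Since $j\le3$, only one term remains, except when $j=3$ and $d=2$. In that case the monomials are $\pi_1^2\pi_2$ and $\pi_1\pi_2^2$, and we separate them by letting $\pi_1/\pi_2$ tend to 0 and to $\infty$.

Thus $\Phi_M\le0$ almost everywhere, and likewise $\Phi_{-M}\le0$. Completing the square shows that $g(\theta+z)$ is essentially bounded in $\theta$ for $z\in\mathcal E(\pm M)$.

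*Step 2: recurrence in dimension two.* Fix $z_0\in\mathcal E(M)$ and a bounded Borel function $\chi$ on $L$ with compact support. Multiply $\Phi_{\pm M}(\theta)$ by $\chi(\theta\pm Hz_0)^2$, integrate over $L$, and add. In the term indexed by $z$, replace $\theta$ by $\theta-Hz$. This gives
$$\sum_z\int\chi_z^2\,\Big(2\langle Hz,g_z\rangle+\|g_z\|^2\Big)\,d\theta\le0 .$$
The sum runs over the disjoint union of $\mathcal E(M)$ and $\mathcal E(-M)$. We have put $g_z(\theta)=g(\theta+Qz)$ and, for $z\in\mathcal E(\pm M)$, $\chi_z(\theta)=\chi(\theta-Hz\pm Hz_0)$. Each shift $Hz\mp Hz_0$ has zero sum and is supported on $K$, so it belongs to $L_0$.

The vectors $z$ split into blocks on which $Qz$ is constant and the $Hz$ sum to zero. In (E1)–(E3) the blocks are the pairs $\{z,z-2Hz\}$. In (E4) they are the quadruples $\{\rho u_1,\rho u_2,-\rho u_3,-\rho u_4\}$ with $\rho=\pm M_1$. So we may replace $\chi_z^2$ by $\chi_z^2-\chi^2$ in the linear term. Now
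$$|\chi_z^2-\chi^2|\le2|\chi_z|\,|\chi_z-\chi|+|\chi_z-\chi|^2 .$$
Young's inequality and the boundedness of $g_z$ give
$$\sum_z\int\chi_z^2\,\|g_z\|^2\,d\theta\le C\sum_z\int|\chi_z-\chi|^2\,d\theta, \tag{3.11}$$
with $C$ independent of $\chi$.

Write $\theta=\theta'+\theta''$, with $\theta'\in L_0$ and $\theta''\perp L_0$. Take $\chi(\theta)=\phi(\theta')1_{\{\|\theta''\|\le R\}}$, where $\phi$ is Lipschitz with compact support. The right side of (3.11) is then at most $C_R\int_{L_0}\|\nabla\phi\|^2$, and it is zero if $L_0=\{0\}$. In dimension at most 2, a logarithmic cutoff makes this integral arbitrarily small while $\phi=1$ on any prescribed ball. Hence each $g_z$ vanishes almost everywhere, which is (3.10). ∎

## 4. Conclusion

For normal errors, Stein's phenomenon in a linear model depends only on $n$ and $p$. When the i.i.d. error law is arbitrary, with mean zero and finite variance, the design also matters. For models with an intercept and $p\ge p_0$, we have shown that it matters only through five explicit exceptions. In every other such model, one estimator of the form (2.4) has a risk ratio to least squares below 1, for all means and all error laws.

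Two quantitative questions remain open. We have not computed $p_0$, and the value given by the proof is surely far from the best, since eight groups suffice for one-way layouts. The step size in (2.4) also depends on the design and can be very small, so we make no claim about the limit of the risk ratio of these estimators. It would be interesting to characterize the sequences of designs along which (1.3) can hold together with the limit $c/(1+c)$ of the normal theory.
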